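# Exact Stall Probability of Warm-Started Alternating $l_1$ Minimization on Tall, Randomly Corrupted Rank-One Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem of Kim *et al*. for $l_1$-norm low-rank approximation guarantees a subspace-wise local minimum, a point that cannot be improved by changing one factor. We show that, for exact alternating updates, this cannot be strengthened to stationarity, even on random data and arbitrarily close to the true matrix. We consider an $m\times n$ matrix $uv^T$ with $m\gg n\log n$. The factor entries are bounded above and away from zero, and those of $v$ have an atomless limiting distribution on an interval. Entries are independently correct, missing, or gross outliers of random sign. The probability $p$ of a correct entry is at least that of an outlier, is bounded away from one, and satisfies $pn\gg\log m$. From a random start with relative error $o(1/(pn))$, exact alternating minimization with high probability either recovers the matrix in two sweeps or stops at a nonstationary point. We find the limiting probability of the second outcome in closed form. It is positive at every positive corruption rate and equals one when $p$ is small. Nonstationary subspace-wise local minima also exist at every relative error level below a constant. For block matrices of any fixed rank, we prove iteration lower bounds that exclude a uniform local linear rate and persist under small noise.**

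***Index Terms*—Alternating minimization, $l_1$-norm, low-rank matrix approximation, lower bound, matrix completion, subspace-wise local minimum, weighted median.**

## I. Introduction

Low-rank approximation in the $l_1$-norm is a standard tool for data with outliers and missing entries. The cost is convex in each factor, so it is natural to update the two factors in turn.

Ke and Kanade [1] proposed solving each convex subproblem exactly. Kim *et al*. [2] replaced these solutions by cheaper rectified gradient steps, and showed that their method $l_1$-ARG$_D$ approaches subspace-wise local minima. They noted that such points need not be local minima, and they left the local convergence rate open. For their other method, $l_1$-ARG$_A$, they argued that noise should prevent premature stops.

It is known that alternating methods can fail on specially constructed inputs. Kemperman [3] studied this for median polish, the additive analog of the rank-one problem. Gillis and Vavasis [4] proved that the rank-one problem is NP-hard. Song *et al*. [5] constructed matrices on which several heuristics, including that of [1], approximate poorly. However, these results do not describe typical data near the true solution.

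For benign data, the known results are largely positive. Jain *et al*. [6] and Gamarnik and Misra [7] gave recovery guarantees for alternating least squares. Fattahi and Sojoudi [8] gave conditions under which the nonnegative rank-one $l_1$ problem has no spurious local minima. Gong *et al*. [9] proved that incoherent true factors are sharp local minima under sparse random corruption. Charisopoulos *et al*. [10] derived fast local convergence of subgradient and prox-linear methods from sharpness. One might therefore expect a local recovery theorem for alternating $l_1$ minimization.

In this paper, we show that incoherence, random corruption, sharpness, and a good start do not suffice. For tall matrices in the model of Section II-B, we prove three results.

1. In rank one, we determine the limiting probability that exact alternating minimization stalls from a random warm start (Theorem 1). To our knowledge, this is the first average-case failure theorem for the method, and it is matched by a recovery theorem.
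2. For block matrices of every fixed rank, we bound from below the number of sweeps needed to reach a given accuracy, with or without noise (Theorem 2).
3. In rank one, we construct nonstationary subspace-wise local minima at any prescribed relative error below a constant (Theorem 3). This concerns the guarantee of [2] itself and does not depend on an algorithm.

The mechanism is that each column takes part in the row medians from which it is then refitted. In a tall matrix, this small self-influence exceeds the sampling fluctuations and can hold two groups of columns apart. We use the known reduction of median dynamics to majority dynamics by thresholding; see Amir *et al*. [11]. The stable groups are analogous to the cohesive sets of Mei *et al*. [12] and the friendly bisections studied by Ferber *et al*. [13].

The rest of the paper is arranged as follows. Section II gives the model and tools. Section III states the results on alternating updates, and Section IV proves them. Section V constructs the subspace-wise local minima.

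## II. Preliminaries

### A. Alternating Updates

Let $W$ be the 0–1 matrix of observed positions, let $\|\cdot\|_1$ be the entry-wise norm, and put

$$J(P,X)=\|W\odot(Y-PX)\|_1 .$$

*Definition 1 ([2]):* A pair $(P,X)$ is a *subspace-wise local minimum* if $P$ minimizes $J(\cdot,X)$ and $X$ minimizes $J(P,\cdot)$.

A pair is *stationary* if no directional derivative of $J$ there is negative. Every local minimum is stationary.

A *sweep* replaces $P$ by a minimizer of $J(\cdot,X)$ and then $X$ by a minimizer of $J(P,\cdot)$. In rank one, each entry is a weighted median. We keep its old value if that is optimal, and otherwise take an endpoint of the optimal interval. In higher rank, any minimizer may be chosen.

### B. Data Model

Fix a rank $r$ and an invertible $r\times r$ matrix $B$, with $B=1$ if $r=1$. The true matrix is

$$L=B\otimes uv^T,\qquad u\in\mathbb R^m,\quad v\in\mathbb R^n .$$

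It consists of $r^2$ blocks. Entry $(i,j)$ of block $(l,l')$ of $Y$ is $u_iv_j(B_{ll'}+e_{ij})$, where we suppress the block index of $e_{ij}$. We let $n\to\infty$ under the following assumptions, which are in force throughout.

- **(A1)** The $u_i$ lie in a fixed compact subinterval of $(0,\infty)$. The $v_j$ lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$, and their empirical distribution converges to an atomless law $F$ with support $[v_-,v_+]$.
- **(A2)** Each entry is independently an inlier ($|e_{ij}|\le\sigma$) with probability $p$, a positive outlier ($e_{ij}\ge\gamma$) with probability $q$, a negative outlier ($e_{ij}\le-\gamma$) with probability $q$, and missing otherwise. Here $\gamma\in(0,1]$ is fixed and $0\le 2q\le\min(p,1-p)$. The values $e_{ij}$ are otherwise arbitrary.
- **(A3)** We have $p\to p_\infty\in[0,1)$ and $m/(n\log n)\to\infty$. With $d=pn$, we have $d/\log m\to\infty$.

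Assumption (A2) is a version of the random-sign model of [14]. It includes matrix completion ($q=0$) and fully observed data ($p+2q=1$). The matrix $L$ has bounded incoherence, and its condition number is one if $B$ is orthogonal.

We call the array of entry types the *pattern*. We write $\chi_{ij}$ for the inlier indicator and $o_{ij}\in\{0,\pm1\}$ for the outlier sign. The relative error is $\operatorname{err}(P,X)=\|PX-L\|_1/\|L\|_1$. Positive constants $c,C$ depend only on fixed parameters, and "w.h.p." means with probability tending to one.

### C. Probabilistic Tools

Let $Z$ be a sum of independent variables bounded by a fixed constant. If $\operatorname{Var}Z\le CN$ and $0<y\le CN$, Bernstein's inequality gives

$$\Pr(|Z-\mathbb EZ|\ge y)\le2\exp(-cy^2/N).\tag{1}$$

We also need the classical one-term Edgeworth expansion [15, Ch. XVI] for triangular arrays. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

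*Proposition 1:* Let $Z$ have mean $\mu$, variance $V\to\infty$, and third cumulant $\kappa$. Suppose that $|\mathbb E\exp(\mathrm i\theta Z)|=o(V^{-1/2})$ uniformly on each compact subset of $(0,\infty)$. Then, uniformly in $y$,

$$\Pr(Z\le\mu+y\sqrt V)=\Phi(y)+\frac{\kappa(1-y^2)\varphi(y)}{6V^{3/2}}+o(V^{-1/2}).\tag{2}$$

Consequently, uniformly over intervals $I$ of bounded length and $z\in I$,

$$\Pr(Z\in I)=\frac{|I|}{\sqrt V}\,\varphi\Big(\frac{z-\mu}{\sqrt V}\Big)+o(V^{-1/2}).\tag{3}$$

*Proof:* Boundedness gives $\kappa=O(V)$. Let $\psi$ be the characteristic function of $Z-\mu$. For $|\theta|$ below a small constant $\theta_0$, we have $\log\psi=-V\theta^2/2-\mathrm i\kappa\theta^3/6+O(V\theta^4)$. Hence

$$\big|\psi(\theta)-\exp(-V\theta^2/2)(1-\mathrm i\kappa\theta^3/6)\big|\le C(V\theta^4+V^2\theta^6)\exp(-V\theta^2/4).$$

Divide the left side by $|\theta|$. Its integral over $|\theta|\le\theta_0$ is $O(1/V)$. Its integral over $\theta_0\le|\theta|\le K$ is $o(V^{-1/2})$ for every fixed $K$. Esseen's smoothing inequality bounds the error in (2) by a constant times these integrals plus $C/(K\sqrt V)$. Since $K$ is arbitrary, (2) follows. Taking differences gives (3). ∎

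The proposition holds along every sequence, so it is uniform over families that satisfy its hypotheses uniformly. To verify these hypotheses, we use

$$\sum_{j\in H}\sin^2(\theta v_j)\ge cn\qquad\text{whenever }|H|\ge n/4,\tag{4}$$

for large $n$ and $\theta$ in a fixed compact subset of $(0,\infty)$. Indeed, the set of $x\in[v_-,v_+]$ with $|\sin\theta x|<\zeta$ consists of $O(1)$ intervals of length $O(\zeta)$. As $F$ is atomless, it contains at most $n/8$ of the $v_j$ when $\zeta$ is a small constant.

## III. Limits of Alternating Updates

### A. Stall Probability and Number of Sweeps

A *random $\delta$-start* takes column $j$ of column group $l'$ of $X$ to be $v_j(B_{\cdot l'}+\mathbf a)$. The vectors $\mathbf a$ of the different columns are uniform on $[-\delta,\delta]^r$ and independent of each other and of the pattern. The initial $P$ is arbitrary. Define

$$\rho=\frac{\int\min(x,h)\,dF(x)}{\int x\,dF(x)},\qquad h=\frac{1-p_\infty}{p_\infty}\,v_-,\tag{5}$$

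with $h=\infty$ if $p_\infty=0$.

**Theorem 1:** *Let $r=1$, $\sigma=0$, and $\delta d\to0$. From a random $\delta$-start:*

1. *with probability $1-\rho+o(1)$, we have $PX=L$ after two sweeps;*
2. *with probability $\rho+o(1)$, the iteration stops after finitely many sweeps at a nonstationary subspace-wise local minimum with $PX\ne L$.*

For fully observed data with a fixed outlier rate $2q$, (5) becomes

$$\rho=\frac{2q}{1-2q}\cdot\frac{v_-}{\int x\,dF}.$$

This is the odds of corruption multiplied by a measure of the flatness of $v$. If $p_\infty\le v_-/(v_-+v_+)$, then $\rho=1$, even without outliers. Table I gives an example.

**TABLE I.** Values of (5) for $F$ uniform on $[1,2]$

| $p_\infty$ | 0.9 | 0.75 | 0.5 | 0.4 | $\le1/3$ |
|---|---|---|---|---|---|
| $\rho$ | 2/27 | 2/9 | 2/3 | 11/12 | 1 |

For taller matrices, the stall also occurs from starts with constant relative error.

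**Corollary 1:** *Let $r=1$, $\sigma=0$, and $m/(n^2\log n)\to\infty$. Start from $P_i=u_i/(1+b_i)$, where the $b_i$ are uniform on $[-\gamma/4,\gamma/4]$ and independent of each other and of the pattern. Update $X$ first. Then the second outcome of Theorem 1 has probability at least $\rho-o(1)$.*

To include noise and higher rank, put

$$\nu=2\sigma\quad(r=1),\qquad\nu=\sigma+9\|B^{-1}\|_1\delta^2\quad(r\ge2).$$

**Theorem 2:** *Let $r\ge1$, $\sigma\ge0$, and $\delta d\to0$. Let $\omega\to\infty$ arbitrarily slowly and put $\delta_1=\delta/(\omega d)$. From a random $\delta$-start, with probability at least $1-(1-\rho)^{r^2}-o(1)$,*

$$\operatorname{err}(P^{(t)},X^{(t)})\ge c\,\delta_1\quad\text{after every sweep }t\ge1\text{ with }t\nu\le\delta_1 .$$

In rank one, noise therefore cannot shorten the stall to fewer than $\lfloor\delta_1/(2\sigma)\rfloor$ sweeps. For $r\ge2$ and $\sigma=0$, reducing the error below $c\delta_1$ takes $\Omega(1/(\omega^2d^2\delta_1))$ sweeps.

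The random events in the proof are unchanged when the initial perturbation is scaled down. Thus, for $\sigma=0$, w.h.p. no neighborhood of the true factors admits a uniform linear convergence bound, even with constants depending on $Y$. This is so although $L$ is a sharp local minimum (Proposition 6).

### B. Relation to the Rectified Gradient Method

An update of $l_1$-ARG$_D$ approximately minimizes $J(P,X+\Delta X)+\|P\Delta X\|_F^2/(2\eta)$, where $\eta\ge\eta_{\min}>0$, and then performs an exact line search. The convergence proof in [2] allows any step that achieves a fraction $\beta$ of the optimal decrease. In particular, it allows the exact proximal step for every $\beta$.

Let $r=1$ and $\sigma=0$. Suppose that no nontrivial $\{0,\pm1\}$-combination of the $u_i$, or of the $v_j$, vanishes, as is true for almost all $u,v$. Fix the matrix, with an observed entry in each row and column. Near the true factors, every slope of every scalar subproblem is then bounded away from zero, whereas the proximal term has slope $O(\delta/\eta_{\min})$. For sufficiently small $\delta$, the exact proximal step is therefore the unique exact update, and the line search accepts it. Rectification only rescales the factors.

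Since $\delta$ may decrease arbitrarily fast, Theorem 1 applies to $l_1$-ARG$_D$ with exact proximal steps and both factors started sufficiently close to the truth. No analysis of the class of steps allowed in [2] can thus give stationarity or local recovery. We make no claim about the trajectories of a particular inexact inner solver.

## IV. Proofs of the Bounds

We assume $\delta d\to0$ and establish three facts.

1. An update is controlled by weighted majority votes.
2. These votes preserve a partition of the columns if its two sides have nearly equal weight.
3. A random start supplies such a partition with limiting probability $\rho$.

### A. One Update

For $r\ge2$, write row $i$ of row group $l$ of $P$ as $u_i(B_{l\cdot}-\mathbf b^T)B^{-1}$, and write the columns of $X$ as in Section III-A. In block $(l,l')$, let $a_j$ be coordinate $l$ of $\mathbf a$ and let $b_i$ be coordinate $l'$ of $\mathbf b$. We call these the column and row *levels* of the block. Then

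$$\frac{(PX-L)_{ij}}{u_iv_j}=a_j-b_i-\mathbf b^TB^{-1}\mathbf a.\tag{6}$$

For $r=1$, we instead write $X_j=v_j(1+a_j)$ and $P_i=u_i/(1+b_i)$, so that

$$\frac{(PX-L)_{ij}}{u_iv_j}=\frac{a_j-b_i}{1+b_i}.\tag{7}$$

For sign vectors $s\in\{\pm1\}^n$ and $\tau\in\{\pm1\}^m$, define the *votes* in a block by

$$S_i(s)=\sum_jv_j(\chi_{ij}s_j-o_{ij}),\qquad T_j(\tau)=\sum_iu_i(\chi_{ij}\tau_i+o_{ij}).$$

By (1) and (A3), the following holds w.h.p. in every block. Each row has at most $4d$ observed entries, each column has at most $4pm$, and

$$\pm S_i(\pm\mathbf 1)\ge cd,\qquad\pm T_j(\pm\mathbf 1)\ge cpm\qquad\text{for all }i,j.$$

Call this event $\mathcal E$.

*Proposition 2:* Fix $\varepsilon>0$. Suppose that $\mathcal E$ holds, $\nu<\delta$, and $n$ is large. If all column levels lie in $[-R,R]$ with $R\le2\delta$, then after a $P$-update all row levels lie in $[-R-\nu,R+\nu]$. Moreover, in each block and for all $s$ and $A$:

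1. if $a_j\ge A$ whenever $s_j=1$, and $S_i(s)>\varepsilon$, then $b_i\ge A-\nu$;
2. if $a_j\le A$ whenever $s_j=-1$, and $S_i(s)<-\varepsilon$, then $b_i\le A+\nu$.

The same statements hold for an $X$-update, with rows and columns exchanged, $T_j(\tau)$ in place of $S_i(s)$, and $m/n$ in place of $\varepsilon$.

*Proof:* Consider the cost of one row, divided by $u_i$, on the box where its $r$ levels lie in $[-3\delta,3\delta]$. By (6) and (7), the normalized residual $(PX-Y)_{ij}/(u_iv_j)$ has three properties there.

- At an outlier, its sign is $-o_{ij}$.
- At an inlier with $|a_j-b_i|>\nu$, its sign is that of $a_j-b_i$.
- Its derivative with respect to $b_i$ is $-1+O(\delta)$ in the chosen block and $O(\delta)$ in the other blocks.

Under the hypothesis of 1), the right derivative of the cost at any point with $b_i<A-\nu$ is thus at most $-S_i(s)+O(\delta d)<0$. Since $S_i(-\mathbf 1)<0$, some $s_j$ equals $1$. Hence $A\le R$, and $b_i$ can be increased within the box. Every minimizer over the box therefore satisfies 1), and likewise 2).

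Taking $s=\pm\mathbf 1$ and $A=\mp R$ bounds the levels of these minimizers by $R+\nu<3\delta$. They are interior, so they are global minimizers by convexity in the row of $P$. The set of global minimizers is convex and avoids the boundary of the box, so it lies inside the box.

For an $X$-update, the corresponding derivative is at most $-T_j(\tau)+O(\delta pm)$, and $\delta pm=o(m/n)$. The rest is identical. ∎

### B. Influence of a Column on Its Own Vote

Put $\Delta(s)=\sum_js_jv_j$. We call $s$ *balanced* if

$$p|\Delta(s)|\le2v_+\qquad\text{and}\qquad\Big|\sum_js_jv_j^3\Big|\le nd^{-1/4}.$$

For a fixed row, let $\xi_j=\chi_{ij}s_j-o_{ij}$. It equals $s_j$, $-s_j$, and $0$ with probabilities $p+q$, $q$, and $1-p-2q$, respectively. The next proposition allows more general weights for use in Section V.

*Proposition 3:* Let $x_j\in[v_-,2v_+]$, with $x_j=v_j$ for at least $n/3$ indices. Then $Z=\sum_jx_j\xi_j$ satisfies the hypotheses of Proposition 1, with $V\asymp d$. Suppose that $f=\Pr(Z>0)\in[1/4,3/4]$, and put $\vartheta=\varphi(\mu/\sqrt V)/\sqrt V$. Then $\vartheta\asymp d^{-1/2}$. Uniformly over $j$, bounded $y$, and possible values $\zeta$ of $\xi_j$,

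$$\Pr(Z>y\mid\xi_j=\zeta)=f+\vartheta\big(x_j(\zeta-ps_j)-y+o(1)\big).\tag{8}$$

If $x=v$ and $s$ is balanced, then $f=\tfrac12+\vartheta(p\Delta(s)+o(1))$.

*Proof:* We have $\operatorname{Var}\xi_j=p+2q-p^2\asymp p$. Also,

$$\begin{aligned}|\mathbb E\exp(\mathrm iy\xi_j)|^2&=1-2(p+2q)(1-p-2q)(1-\cos y)-4q(p+q)\sin^2y\\&\le1-p(1-p)\sin^2y .\end{aligned}$$

By (4), the characteristic functions of $Z$ and $Z'=Z-x_j\xi_j$ have modulus at most $\exp(-cd)$ on each compact subset of $(0,\infty)$. So Proposition 1 applies to both.

If $f\in[1/4,3/4]$, then $\mu/\sqrt V$ is bounded by (2), which gives the order of $\vartheta$. The mean and variance of $Z'$ differ from those of $Z$ by $O(1)$. Hence (3) gives

$$\Pr(Z'+x_j\zeta>y)=\Pr(Z'>0)+\vartheta(x_j\zeta-y+o(1)).$$

Averaging over $\zeta$ at $y=0$ gives $f=\Pr(Z'>0)+\vartheta(px_js_j+o(1))$, and (8) follows.

In the balanced case, $\mu=p\Delta(s)=O(1)$ and $\kappa=O(p)\sum_js_jv_j^3=o(V)$. The last assertion follows from (2). ∎

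The effect of a sweep is governed by

$$g_j(s)=p\Delta(s)+(1-p)v_js_j .$$

The first term is the pull of the heavier side. The second is the self-influence of column $j$.

*Proposition 4:* Fix $\varepsilon>0$ and a block. Let $\mathcal S$ be a set of at most $n+1$ balanced vectors, chosen independently of the pattern. W.h.p., the following holds for all $s\in\mathcal S$, all $A$, and every sweep that starts with all column levels in $[-R,R]$, where $R>0$ and $R+2\nu\le2\delta$.

1. If $a_j\ge A$ whenever $s_j=1$, then after the sweep $a_j\ge A-2\nu$ whenever $g_j(s)\ge2\varepsilon$.
2. If $a_j\le A$ whenever $s_j=-1$, then after the sweep $a_j\le A+2\nu$ whenever $g_j(s)\le-2\varepsilon$.

If $m/n^2\to\infty$, then $\mathcal S$ may be the set of all balanced vectors.

*Proof:* For 1), let $\tau_i=1$ if $S_i(s)>\varepsilon$ and $\tau_i=-1$ otherwise. By Proposition 2, $b_i\ge A-\nu$ whenever $\tau_i=1$. It remains to show that $T_j(\tau)>m/n$ when $g_j(s)\ge2\varepsilon$.

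The terms of $T_j(\tau)$ come from different rows and are independent. Their total variance is $O(pm)$. By Proposition 3,

$$\mathbb ET_j(\tau)=2p\vartheta\big(g_j(s)-\varepsilon+o(1)\big)\sum_iu_i\ge\frac{c\varepsilon pm}{\sqrt d}=c\varepsilon\sqrt d\,\frac mn .$$

By (1), $\Pr(T_j(\tau)\le m/n)\le2\exp(-c\varepsilon^2m/n)$. A union bound over $n(n+1)$ pairs $(j,s)$ proves 1). If $m/n^2\to\infty$, the bound also covers $n2^n$ pairs. Part 2) follows by reversing all signs. ∎

### C. Balance of a Random Start

In a block, order the initial levels as $a_{(1)}>\dots>a_{(n)}$. Let $s^k$ equal $1$ exactly on the top $k$ columns. The numbers $\Delta_k=\Delta(s^k)$ increase from $-\sum_jv_j$ to $\sum_jv_j$ in steps of at most $2v_+$. Put $D=\min_k|\Delta_k|$.

The ordering is uniformly random. For any bounded deterministic weights $w_j$, Hoeffding's inequality for sampling without replacement [16] gives w.h.p.

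$$\max_k\Big|\sum_js_j^kw_j-\Big(\frac{2k}n-1\Big)\sum_jw_j\Big|\le n^{2/3}.\tag{9}$$

Apply this with $w_j=v_j$ and $w_j=v_j^3$. Whenever $p|\Delta_k|\le2v_+$, we obtain $k=n/2+O(n/d+n^{2/3})$, and $s^k$ is balanced. Conditionally on the start, Proposition 4 thus applies to all these vectors.

*Proposition 5:* For every fixed $y\ge0$,

$$\Pr(D\le y)\to\frac{\int\min(x,y)\,dF(x)}{\int x\,dF(x)}.$$

*Proof:* Put $z_j=a_j/\delta$ and $U_j=\sum_{j'\ne j}v_{j'}\operatorname{sgn}(z_{j'}-z_j)$. If column $j$ has rank $k$, then $\Delta_{k-1}=U_j-v_j$ and $\Delta_k=U_j+v_j$. For large $n$, therefore, $D>y$ exactly when some $j$, necessarily unique, has $|U_j|<v_j-y$. Hence

$$\Pr(D>y)=\sum_j\frac12\int_{-1}^1\Pr\big(|U_j|<v_j-y\mid z_j=z\big)\,dz.\tag{10}$$

Let $N_j=\sum_{j'\ne j}v_{j'}$ and $M_j=\sum_{j'\ne j}v_{j'}^2$. Given $z_j=z$, the terms of $U_j$ are independent, with total mean $-zN_j$ and variance $(1-z^2)M_j$. Their characteristic functions have squared modulus $1-(1-z^2)\sin^2(\theta v_{j'})$. For fixed $K$ and $|z|\le K/\sqrt n$, (3) and (4) show that the integrand equals

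$$2(v_j-y)_+M_j^{-1/2}\varphi\big(zN_j/\sqrt{M_j}\big)+o(n^{-1/2}).$$

As $n\to\infty$ and then $K\to\infty$, the contribution of this range to (10) tends to $\int(x-y)_+\,dF\big/\int x\,dF$.

The remainder is at most the probability that the unique index exists and has $|z_j|>K/\sqrt n$. If $z_j>K/\sqrt n$, then $\sum_{j'}v_{j'}\operatorname{sgn}(z_{j'}-K/\sqrt n)>0$. This sum has mean at most $-Kv_-\sqrt n$ and variance at most $nv_+^2$, so the probability is $O(K^{-2})$. The other sign is symmetric. ∎

### D. Sharpness of the True Solution

The next proposition shows that the stalls are not caused by stationary points of the cost.

*Proposition 6:* Let $\sigma=0$. W.h.p., for all $PX$ sufficiently close to $L$,

$$J(P,X)\ge\|W\odot(Y-L)\|_1+cp\|PX-L\|_1 .$$

If $r=1$, there is also a constant $\delta_0>0$ such that w.h.p. no stationary pair satisfies $0<\max_{ij}|(PX)_{ij}/L_{ij}-1|\le\delta_0$.

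*Proof:* We first show that w.h.p., in each block and for all arrays of the form $\theta_{ij}=a_j-b_i$,

$$\sum_{ij}u_iv_j(\chi_{ij}|\theta_{ij}|-o_{ij}\theta_{ij})\ge cp\|\theta\|_1,\qquad\|W\odot\theta\|_1\le4p\|\theta\|_1.\tag{11}$$

We have $\theta_{ij}=\int(\mathbf 1[a_j>y]-\mathbf 1[b_i>y])\,dy$, and the integrand does not change sign. So it suffices to treat 0–1 vectors $a,b$.

Let $k$ and $k'$ be the sizes of the minority classes of $a$ and $b$. Then $\theta$ has $N\ge\max(km,k'n)$ nonzero entries. By (1), (11) fails with probability at most $4\exp(-cpN)$. There are at most $4n^km^{k'}$ such pairs of vectors, and by (A3) the sum over $(k,k')\ne(0,0)$ is $o(1)$. If $k=k'=0$, then $\theta=0$ or $N=mn$. This proves (11).

Summed over the blocks, the first sum in (11) is the directional derivative of the cost at $L$ along a general tangent direction of the rank-$r$ manifold. The first assertion follows.

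For the second, write $X_j=v_j\exp(a_j)$ and $P_i=u_i\exp(-b_i)$, changing the signs of both factors if necessary. Multiply $(a,b)$ by a scalar. The derivative of $J$ with respect to this scalar at $1$ is

$$\sum_{ij}u_iv_j\exp(\theta_{ij})(\chi_{ij}|\theta_{ij}|-o_{ij}\theta_{ij})\ge(c-C\delta_0)p\|\theta\|_1 .$$

It is positive for small $\delta_0$, so shrinking $(a,b)$ gives a descent direction. ∎

### E. Proofs of the Theorems

*Proof of Theorem 2:* Fix a small $\varepsilon>0$. Call an index $k$ *stable* if

$$p|\Delta_k|\le(1-p)v_--2\varepsilon .$$

Then $s_j^k\,g_j(s^k)\ge2\varepsilon$ for every $j$. By Proposition 5, a given block has a stable index with probability tending to a number $\rho_\varepsilon$, and $\rho_\varepsilon\to\rho$ as $\varepsilon\to0$. If $p_\infty=0$, this follows instead from $D\le v_+$. The initial levels of different blocks are independent. Hence some block has a stable index with probability $1-(1-\rho_\varepsilon)^{r^2}+o(1)$.

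In such a block, the stable indices form an interval $k_1,\dots,k_2$. Its size $K$ is at least $c/p$, because $K\ge1$ and the steps of $\Delta_k$ are bounded. Put $G=a_{(k_1)}-a_{(k_2+1)}$. The order statistics are independent of the ordering. Given the ordering, $G/(2\delta)$ is therefore a sum of $K$ uniform spacings, and

$$\Pr(G\le2\delta x)=\Pr(\operatorname{Bin}(n,x)\ge K)\le nx/K\le Cdx .$$

Thus $G\ge20\delta_1$, except with probability $O(1/\omega)$.

Let $t\nu\le\delta_1$. By Proposition 2, all levels through sweep $t$ are bounded by $\delta+2t\nu\le2\delta$. Apply Proposition 4 repeatedly, using part 1) with $s^{k_1}$ and part 2) with $s^{k_2}$. After $t$ sweeps, the initially top $k_1$ columns have levels at least $a_{(k_1)}-2t\nu$. The initially bottom $n-k_2$ columns have levels at most $a_{(k_2+1)}+2t\nu$.

These two groups each contain at least $n/3$ columns and remain at least $16\delta_1$ apart. Every row level is at least $8\delta_1$ from one of them. By (6) and (7), at least $n/3$ entries in each row of the block have error at least $4\delta_1u_iv_j$. This gives $\operatorname{err}\ge c\delta_1$, with $c$ independent of $\varepsilon$. Finally, let $\varepsilon\to0$. ∎

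*Proof of Theorem 1:* Here $\nu=0$. By Theorem 2, with probability at least $\rho-o(1)$ the error stays bounded away from zero for all $t$.

By Proposition 2, all updated levels stay in $[-\delta,\delta]$. A level that changes moves to an inlier breakpoint, so it copies a level of the other factor. Only finitely many states can thus occur, and each change strictly decreases $J$. The iteration therefore stops at a subspace-wise local minimum. This point is nonstationary by Proposition 6.

It remains to prove recovery with probability at least $1-\rho-o(1)$. We may assume $p_\infty>0$. Suppose that

$$pD\ge(1-p)v_-+3\varepsilon.\tag{12}$$

Choose $k$ with $\Delta_{k-1}<0<\Delta_k$. Put $A=a_{(k)}$ and $H=\{j:v_j\le v_-+\varepsilon\}$. By (A1), $|H|\ge c_\varepsilon n$ for a constant $c_\varepsilon>0$. By (9), w.h.p. the top $k$ columns contain a fraction $1/2+o(1)$ of $H$.

By (12), $g_j(s^k)\ge2\varepsilon$ both on the top $k$ columns and on $H$. After one sweep, all these columns have $a_j\ge A$. Let $s'$ equal $1$ exactly on them. Then $\Delta(s')\ge v_-c_\varepsilon n/2$, and $s'$ depends only on the start. By (1) and (A3), w.h.p. $S_i(s')>\varepsilon$ for every row. The second $P$-update therefore gives $b_i\ge A$ for all $i$.

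The symmetric argument with $s^{k-1}$ gives $b_i\le A$ for all $i$. Proposition 2 with $\tau=\pm\mathbf 1$ then shows that the second $X$-update gives $a_j=A$ for all $j$. Thus $PX=L$, and by the same proposition later sweeps preserve this.

By Proposition 5, the limiting probability of (12) tends to $1-\rho$ as $\varepsilon\to0$. The two outcomes are disjoint, so both lower bounds are asymptotic equalities. ∎

*Proof of Corollary 1:* In the first update, no outlier residual changes sign for column levels $|y|\le\gamma/4$. On this range, the cost of column $j$ has slope $-v_j\widetilde T_j(y)$, where

$$\widetilde T_j(y)=\sum_iP_i\big(\chi_{ij}\operatorname{sgn}(b_i-y)+o_{ij}\big).$$

Its mean over $b$ and the pattern is $p\,\mathbb E[\operatorname{sgn}(b_1-y)/(1+b_1)]\sum_iu_i$. This mean has a simple zero $y_0\in(-\gamma/4,\gamma/4)$ that depends only on $\gamma$. By (1), w.h.p. all new column levels lie within $C\sqrt{\log n/(pm)}=o(1/d)$ of $y_0$. After the factors are rescaled by $1+y_0$, Propositions 2 and 4 apply with a suitable $\delta=o(1/d)$.

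Let $\hat a_j=\sup\{y\in[-\gamma/4,\gamma/4]:\widetilde T_j(y)>0\}$, with value $-\gamma/4$ if the set is empty. Almost surely, no nontrivial signed sum of the $P_i$ vanishes. So w.h.p. each $\hat a_j$ is the new level before rescaling and equals some $b_i$.

Given $b$, the $\hat a_j$ are independent and identically distributed. The event $\hat a_j=b_i$ requires $\chi_{ij}=1$ and requires the other terms of $\widetilde T_j(b_i)$ to have sum in $[-P_i,P_i]$. By the Berry–Esseen inequality, its conditional probability is $O(p/\sqrt{pm})=o(1/d)$. On an enlarged probability space, we may therefore write $\hat a_j=Q(z_j)$ with independent $z_j$ uniform on $[-1,1]$. Here $Q$ is nondecreasing and takes each value $b_i$ on an interval of length $o(1/d)$.

Order the columns by $z_j$. As in the proof of Theorem 2, with probability $\rho_\varepsilon-o(1)$ there are stable indices with $z_{(k_1)}-z_{(k_2+1)}\ge1/(\omega d)$. If $\omega$ grows slowly enough, the corresponding levels are distinct. The vectors $s^k$ now depend on the pattern, but Proposition 4 holds for all balanced vectors because $m/n^2\to\infty$. The gap therefore persists. Termination and nonstationarity follow as in Theorem 1, and we let $\varepsilon\to0$. ∎

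## V. Subspace-Wise Local Minima at Every Error Level

The points reached in Theorem 1 are close to $L$. In this section, we show that the same mechanism gives nonstationary subspace-wise local minima with errors up to a constant. No update of a single factor, exact or inexact, can lower the cost at these points.

**Theorem 3:** *Let $r=1$ and $\sigma=0$, and let $\lambda=\lambda_n\in(1,1+\gamma)$ be any sequence. W.h.p. there is a nonstationary subspace-wise local minimum for which every ratio $(PX)_{ij}/L_{ij}$ belongs to $\{1,\lambda,1/\lambda\}$, and at least a third of the ratios in each row differ from $1$.*

*Proof:* We first choose $X$. For a set $H$ of $\lceil n/(1+\lambda)\rceil$ columns, put $(s_j,x_j)=(1,\lambda v_j)$ on $H$ and $(s_j,x_j)=(-1,v_j)$ elsewhere. Both $H$ and $H^c$ have at least $n/3$ elements. Let $Z$ and $f$ be as in Proposition 3.

We have $\lambda|H|=|H^c|+O(1)$. If $H$ consists of the smallest $v_j$, then $\mathbb EZ\le-cd$ and $f\to0$. If it consists of the largest, then $f\to1$. Pass from the first choice to the second by exchanging a member and a nonmember that are adjacent in the order of the $v_j$.

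Adjacent values differ by $o(1)$ uniformly, because $F$ has full support. The variables $s_j\xi_j$ are identically distributed, so each exchange can be coupled to change $Z$ by $o(1)$. By (3), it changes $f$ by $o(d^{-1/2})$. Hence some deterministic $H$ satisfies

$$f=\frac\lambda{1+\lambda}+o(d^{-1/2}).\tag{13}$$

Fix this $H$ and set $X_j=x_j$. Let $Z_i=\sum_jx_j(\chi_{ij}s_j-o_{ij})$. Put $(\tau_i,P_i)=(1,u_i/\lambda)$ if $Z_i>0$ and $(\tau_i,P_i)=(-1,u_i)$ otherwise. By (1), w.h.p., for all rows and both signs,

$$\sum_{j\in H}v_j(\chi_{ij}\pm o_{ij})>0,\qquad\sum_{j\notin H}v_j(\chi_{ij}\pm o_{ij})>0.\tag{14}$$

*Optimality of $P$.* Regard the cost of row $i$ as a function of $P_i/u_i$. Its inlier breakpoints are $1/\lambda$ and $1$. Since $\lambda<1+\gamma$, positive outliers have breakpoints above $1$, and negative outliers have breakpoints below $1/\lambda$. By (14), the slope is negative just left of $1/\lambda$ and positive just right of $1$. Between them, it is $u_iZ_i$. So the chosen $P_i$ is optimal.

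*Optimality of $X$.* Regard the cost of column $j$ as a function of $X_j/v_j$. Its inlier breakpoints are $1$ and $\lambda$, and the outlier breakpoints again lie outside this interval. Divided by $v_j$, the slopes just left of $1$, on $(1,\lambda)$, and just right of $\lambda$ are

$$-\sum_iP_i(\chi_{ij}+o_{ij}),\qquad-\Theta_j,\qquad\sum_iP_i(\chi_{ij}-o_{ij}),$$

where $\Theta_j=\sum_iP_i(\chi_{ij}\tau_i+o_{ij})$. Each sum has independent terms. Since

$$\mathbb E[P_i(\chi_{ij}\pm o_{ij})]\ge u_i\big(p/\lambda-q(1-1/\lambda)\big)\ge pu_i/4,$$

w.h.p. the first slope is negative and the last is positive for every $j$.

For the middle slope, we use

$$\frac{P_i\tau_i}{u_i}=\Big(1+\frac1\lambda\Big)\mathbf 1[Z_i>0]-1,\qquad\frac{P_i}{u_i}=1-\Big(1-\frac1\lambda\Big)\mathbf 1[Z_i>0].$$

Conditioning on the type of entry $(i,j)$ and applying (8) and (13) gives

$$\mathbb E\Theta_j=\frac{\vartheta x_j}\lambda\Big[(\lambda+1)p(1-p)s_j+2q(\lambda-1)+o(p)\Big]\sum_iu_i .$$

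Now $2q\le\min(p,1-p)\le2p(1-p)$, and $(\lambda+1)-2(\lambda-1)\ge1$. Hence $s_j\mathbb E\Theta_j\ge cpm/\sqrt d$. By (1), $s_j\Theta_j>0$ for all $j$, except with probability $2n\exp(-cm/n)=o(1)$. Thus $X$ is optimal, and $(P,X)$ is a subspace-wise local minimum.

*Error and nonstationarity.* In a row with $\tau_i=-1$, the ratio is $\lambda$ on $H$ and $1$ elsewhere. In a row with $\tau_i=1$, it is $1$ on $H$ and $1/\lambda$ elsewhere. Vary $\lambda$ in both factors, keeping $H$ and $\tau$ fixed. By (14),

$$\frac{dJ}{d\lambda}=\sum_{\tau_i=-1}u_i\sum_{j\in H}v_j(\chi_{ij}-o_{ij})+\frac1{\lambda^2}\sum_{\tau_i=1}u_i\sum_{j\notin H}v_j(\chi_{ij}+o_{ij})>0 .$$

So the pair is not stationary. ∎

## VI. Conclusion

For tall, randomly corrupted rank-one matrices satisfying (A1)–(A3), we have determined the limiting probability that warm-started exact alternating $l_1$ minimization stalls. Although the true matrix is the only stationary product in a fixed relative neighborhood, nonstationary subspace-wise local minima occur at every small error level. For block matrices of every fixed rank, exact alternating updates have no uniform local linear rate.

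A general guarantee of stationarity or local recovery must therefore exclude the exact steps allowed in [2], or add steps that move both factors. The stall probability for square matrices, for Gaussian factors, and for specific inexact inner solvers is not determined here.

## References

[1] Q. Ke and T. Kanade, "Robust $L_1$ norm factorization in the presence of outliers and missing data by alternative convex programming," in *Proc. IEEE CVPR*, 2005, pp. 739–746.

[2] E. Kim, M. Lee, C.-H. Choi, N. Kwak, and S. Oh, "Efficient $l_1$-norm-based low-rank matrix approximations for large-scale problems using alternating rectified gradient method," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2014.2312535.

[3] J. H. B. Kemperman, "Least absolute value and median polish," in *Inequalities in Statistics and Probability* (IMS Lecture Notes, vol. 5), 1984.

[4] N. Gillis and S. A. Vavasis, "On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation," *Math. Oper. Res.*, vol. 43, no. 4, 2018.

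[5] Z. Song, D. P. Woodruff, and P. Zhong, "Low rank approximation with entrywise $\ell_1$-norm error," in *Proc. ACM STOC*, 2017. Full version: arXiv:1611.00898.

[6] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," in *Proc. ACM STOC*, 2013, pp. 665–674.

[7] D. Gamarnik and S. Misra, "A note on alternating minimization algorithm for the matrix completion problem," arXiv:1602.02164, 2016.

[8] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," *J. Mach. Learn. Res.*, vol. 21, 2020.

[9] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[10] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding, and D. Drusvyatskiy, "Low-rank matrix recovery with composite optimization: Good conditioning and rapid convergence," *Found. Comput. Math.*, vol. 21, 2021.

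[11] G. Amir, R. Baldasso, and N. Beilin, "Majority dynamics and the median process: Connections, convergence and some new conjectures," arXiv:1911.08613, 2019.

[12] W. Mei, F. Bullo, G. Chen, J. Hendrickx, and F. Dörfler, "Rethinking the micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," arXiv:1909.06474, 2019.

[13] A. Ferber, M. Kwan, B. Narayanan, A. Sah, and M. Sawhney, "Friendly bisections of random graphs," arXiv:2105.13337, 2021.

[14] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York, NY, USA: Wiley, 1971.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
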